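# Sharp Speed Exponents for the Design of Phase Dynamics and Gait Transitions in Networks of Weakly Coupled Identical Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which phase dynamics weak pairwise coupling can produce in a finite network of identical oscillators, and how fast. The oscillator is any smooth system with an exponentially stable limit cycle, the weights are arbitrary, and the coupling functions may be any smooth functions of the two full states. Suppose that couplings of size $\varepsilon$ are to approximate a prescribed phase vector field at a rate of at least $\varepsilon^\kappa$. We prove that the infimum of the possible $\kappa$ is the least integer $k$ for which the field is a limit of sums of rooted-tree interactions with at most $k$ edges, and is infinite if there is no such $k$. The answer does not depend on the oscillator. For a ladder-type central pattern generator with $2n$ legs and one coupling function for each direction, changing the ipsilateral phase lag through symmetric gaits has exponent exactly $\lfloor n/2\rfloor$. We also show that, with two fixed coupling functions, the speed parameter alone can select any prescribed continuous family of symmetric gaits on a compact speed range, to any accuracy and with almost global attraction.

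## I. Introduction

Legged animals coordinate their limbs by neuronal circuits called central pattern generators (CPGs). A single descending drive can carry an animal through several gaits [1], and networks of limit-cycle oscillators are widely used to reproduce this ability in robots [2].

When the coupling is weak, phase reduction describes such a network by one phase per oscillator [3]. At first order in the coupling strength, each link contributes a function of one phase difference, and this function can be designed [4]. Namura and Nakao [5] used this freedom to build a hexapod CPG from arbitrary oscillators. On the symmetric gaits, their network obeys two independent scalar equations. Transitions are made by exchanging the coupling functions and the signs of the links.

First-order theory does not exhaust what weak coupling can do. Higher orders contain interactions among three or more phases [6–9], and they can be computed systematically [10]. Much less is known about the inverse problem. Prescribed many-body phase models have been realized with arbitrary oscillators by means of couplings that are themselves many-body [11]. Muolo, Nakao, and Bick [12] analyzed the second-order terms of linearly coupled Stuart–Landau oscillators, found that these terms cannot be tuned independently, and compensated some of them by physical three-body couplings. They left the general design problem to future work.

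In this study, we solve the inverse problem for pairwise coupling at every order, up to an arbitrarily small loss in the exponent of the rate. The terms of order $k$ are indexed by rooted trees with $k$ edges. We show that every combination of such terms can be made the leading part of the phase dynamics, with all lower orders suppressed. The construction applies on the whole phase torus, to every finite network and every exponentially stable cycle. It assumes identical, noiseless oscillators and couplings that read and actuate the full state.

Several tools are borrowed. Tree expansions are classical in numerical analysis and averaging [13]. Selecting one term by a frequency resonance is the idea of Sussmann and Liu [14]. Couplings that vanish on parts of the cycle are studied as dead zones [15]. Our amplitude is an isostable coordinate [16,17], and couplings have been designed in phase–amplitude coordinates in [18]. The new step is to make unsynchronized oscillators evaluate a tree using one amplitude each, without letting the much larger intermediate signals disturb the phases.

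Section II states the main theorem and proves the limit on the speed. Section III constructs couplings that approach this limit. Section IV treats gait transitions, and Sec. V concludes. The appendices contain the amplitude coordinate and the case of global coupling.

## II. Oscillator Network

### A. Phase dynamics of the network

Let $F$ be a smooth ($C^\infty$) vector field on $\mathbb R^d$ with an exponentially stable limit cycle $\chi$ and basin $\mathcal B$. We scale time so that the period is $2\pi$. The asymptotic phase $\Theta:\mathcal B\to\mathbb T=\mathbb R/2\pi\mathbb Z$ is smooth and satisfies $\nabla\Theta\cdot F=1$. The network is

$$
\dot X_i=sF(X_i)+\sum_{\tau}\sum_{j=1}^N a^\tau_{ij}H_\tau(X_i,X_j),\qquad i=1,\dots,N. \tag{1}
$$

There are finitely many link types $\tau$, with given real weights $a^\tau_{ij}$. The smooth coupling functions $H=(H_\tau)$ are to be designed, and $\|H\|_r$ denotes their largest $C^r$ norm. The speed parameter is $s=1$ until Sec. IV C.

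We use the persistence theorem for normally hyperbolic manifolds [19,20], with the parameter treated as an additional variable, in the following form.

**(P)** Fix $r\ge1$. Let $H_\epsilon$ be a smooth family with $H_0=0$, whose derivatives in the states and in $\epsilon$ up to order $r+1$ obey a given bound. For $|\epsilon|\le\epsilon_0$, Eq. (1) has a normally attracting invariant torus near $\chi^N$. It is a graph over $\theta=(\Theta(X_i))_i$, with $C^r$ norm in $(\theta,\epsilon)$ at most $C$. Every nearby solution converges exponentially to a solution on the torus, whose initial distance from it is comparable to its distance from the torus. The constants are uniform over such families and over bounded weights.

Write $\mathbf 1=(1,\dots,1)$. For the solution on the torus that starts at $\theta$, with its phases lifted to $\mathbb R$, define the *drift*

$$
\Delta(\theta)=\frac{\theta(2\pi)-\theta(0)}{2\pi}-\mathbf 1 .
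$$

The map over one period is $\theta\mapsto\theta+2\pi\Delta(\theta)$. Hence, if $\Delta=\delta(W+o(1))$ with $W$ Lipschitz, the phases follow $\dot\theta=\mathbf 1+\delta W(\theta)$ with error $o(1)$ for times of order $1/\delta$.

For functions on $\mathbb T^N$, put $\mathcal D=\sum_i\partial/\partial\theta_i$ and

$$
\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f(\theta+t\mathbf 1)\,dt,\qquad
\mathcal D^{-1}f=\frac1{2\pi}\int_0^{2\pi}(t-\pi)f(\theta+t\mathbf 1)\,dt. \tag{2}
$$

Thus $\mathcal D^{-1}f$ is the primitive of $f-\langle f\rangle$ with zero mean.

### B. Tree interactions

A tree with $l\ge1$ edges has vertices $0,\dots,l$, root $0$, and a parent $\pi(u)<u$ for each $u\ge1$. The edge from $u$ to its parent carries a type $\tau_u$ and a smooth function $\Gamma_u:\mathbb T\to\mathbb R$. The tree defines the vector field

$$
t_i(\theta)=\sum_{i_1,\dots,i_l}\ \prod_{u=1}^l a^{\tau_u}_{i_{\pi(u)}i_u}\,\Gamma_u(\theta_{i_u}-\theta_{i_{\pi(u)}}),\qquad i_0=i. \tag{3}
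$$

The indices need not be distinct. Let $\mathcal T_k$ be the span of these fields for $1\le l\le k$, with $\mathcal T_0=\{0\}$. The space $\mathcal T_1$ consists of the usual first-order phase models.

### C. Speed exponents

Fix an integer $q\ge0$. Closures are taken in $C^q(\mathbb T^N,\mathbb R^N)$.

**Definition.** A $C^q$ vector field $W$ is *attainable with exponent* $\kappa>0$ if, for every sufficiently large $r$, there are couplings $H^{(n)}$ and positive rates $\delta_n\to0$ such that

$$
\delta_n\ge\|H^{(n)}\|_r^{\,\kappa},\qquad \Delta^{(n)}/\delta_n\to W\ \text{ in }C^q .
$$

The *speed exponent* $\kappa(W)$ is the infimum of these $\kappa$.

**Theorem 1.** *For every oscillator and finite network as above,*

$$
\kappa(W)=\min\{k\ge0:\ W\in\overline{\mathcal T_k}\},
$$

*where both sides are infinite if there is no such $k$.*

In particular, a finite speed exponent is an integer and is independent of $F$. The main work is the following construction.

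**Theorem 2.** *Let $W$ be a finite sum of trees with at most $k\ge1$ edges each. Fix $q$, $r$, and $0<\gamma<1$. There are couplings $H_\varepsilon$, supported in a fixed compact subset of $\mathcal B\times\mathcal B$, such that, as $\varepsilon\to0$,*

$$
\|H_\varepsilon\|_r=O(\varepsilon^{1-\gamma}),\qquad
\|\Delta-\varepsilon^kW\|_{C^q}=O(\varepsilon^{k+1-\gamma}).
$$

*The same couplings work on every finite network, with $W$ evaluated by Eq. (3). For fixed $N$, the estimates are uniform over bounded weights.*

Given $\kappa>k$, choose $\gamma$ with $\kappa(1-\gamma)>k$. Theorem 2 then makes every element of $\mathcal T_k$ attainable with exponent $\kappa$. A diagonal argument extends this to $\overline{\mathcal T_k}$. The case $k=0$ is trivial, so Theorem 1 follows from Theorem 2 and the next proposition.

### D. Limit on the speed

**Proposition 1.** *If $W$ is attainable with an exponent $\kappa<k+1$, then $W\in\overline{\mathcal T_k}$.*

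*Proof.* The map over one period commutes with the flow on the torus, and this flow tends to $\theta\mapsto\theta+t\mathbf 1$ in $C^1$ for bounded $t$. Dividing the commutation relation by $\delta_n$ gives $W(\theta+t\mathbf 1)=W(\theta)$. Hence $W=\langle W\rangle$.

Let $\mathcal K_l$ consist of finite sums of expressions (3) with exactly $l$ edges, in which the product of the $\Gamma_u$ is replaced by any smooth, possibly vector-valued kernel $\Xi(\theta_{i_0},\dots,\theta_{i_l})$. These classes have four properties.

1. Componentwise products add the numbers of edges, because the roots are merged.
2. The map $f\mapsto\sum_ja^\tau_{ij}h(\theta_i,\theta_j)f_j$, with $h$ smooth, adds one edge.
3. A derivative $\nabla^nf[g^1,\dots,g^n]$ adds the numbers of edges, because each $g^u$ is attached at a vertex of $f$.
4. Integration of $f_i(\theta+t\mathbf 1)$ against a smooth function of $(\theta_i,t)$ preserves $\mathcal K_l$. On an unbounded interval, we require that function and its derivatives to decay exponentially.

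Write $H=\epsilon\hat H$ with $\|\hat H\|_r=1$ and $r\ge q+k+3$. In tubular coordinates $(\Theta,\rho)$ around $\chi$, Eq. (1) reads

$$
\dot\theta_i=1+u_i,\quad u_i=\epsilon\sum a^\tau_{ij}\hat H^\theta_\tau,\qquad
\dot\rho_i=J(\theta_i)\rho_i+R(\theta_i,\rho_i)+\epsilon\sum a^\tau_{ij}\hat H^\rho_\tau ,
$$

where $R=O(|\rho_i|^2)$. The invariant graph satisfies

$$
(\mathcal D-J(\theta_i))\rho_i=R+\epsilon\sum a^\tau_{ij}\hat H^\rho_\tau-(u\cdot\nabla)\rho_i .
$$

By exponential stability, the inverse of the operator on the left is an integral of type 4. The coefficient of $\epsilon^l$ on the right involves only lower coefficients of $\rho$. By induction, the coefficients of $\epsilon^l$ in $\rho$ and $u$ belong to $\mathcal K_l$.

The displacement $z(t)=\theta(t)-\theta-t\mathbf 1$ solves $z(t)=\int_0^tu(\theta+t'\mathbf 1+z(t'))\,dt'$. Properties 3 and 4 give the same conclusion for $z$, and hence for $\Delta$. By (P),

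$$
\Delta=\sum_{l=1}^k\epsilon^l\Delta_l+O_{C^q}(\epsilon^{k+1}),\qquad \Delta_l\in\mathcal K_l,
$$

uniformly in $\hat H$.

The kernels of $\langle\Delta_l\rangle$ are smooth functions of the $l$ phase differences along the edges. Their Fourier series show that $\langle\Delta_l\rangle\in\overline{\mathcal T_k}$. Finally, $\|H^{(n)}\|_r^{k+1}=o(\delta_n)$, so $W=\lim\langle\Delta^{(n)}\rangle/\delta_n$ lies in $\overline{\mathcal T_k}$. ∎

## III. Coupling Design Methods

We now prove Theorem 2. Each edge of a tree becomes a term of the coupling, called a *gate*, which reads the sender's amplitude and changes the receiver's. All gates act on all links of their type and share one amplitude per oscillator, so they can also combine in unintended ways.

Three devices remove these combinations. Carrier frequencies force each gate to be used once. Reading windows force the gates to be connected correctly. A quiet arc of the cycle lets the result be transferred to the phase after the intermediate signals have disappeared.

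### A. Gates and carrier frequencies

Absorb the coefficient of each tree of $W$ into one of its functions $\Gamma_u$. Each edge is a gate, whose *inputs* are the edges immediately below it. If a root has one edge, that edge is the *top gate* of the tree. Otherwise, add a *local* top gate whose inputs are all the edges at the root, and give it the identity weight matrix and the function $\Gamma\equiv1$.

A gate $e$ thus has weights $a^e_{ij}$, a function $\Gamma_e$, and $p_e$ inputs. Local gates have $p_e\ge2$. The value of a gate is

$$
b^e_i(\theta)=\sum_ja^e_{ij}\Gamma_e(\theta_j-\theta_i)\prod_{c\text{ input of }e}b^c_j(\theta).
$$

We have $\mathcal Db^e=0$, and the values of the top gates sum to $W$.

Give each local gate the *order* $n_e=0$. Give the edges integer orders $n_e\ge1$ that sum to $k$ on every tree.

Number the non-top gates $1,\dots,K$, with each input preceding the gate that it feeds. Number the top gates afterwards. For $e\le K$, let $e^+$ be the gate fed by $e$. Put

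$$
L=2k+1,\qquad Q=L^{K+1},\qquad \nu_e=L^e\quad(e\le K).
$$

For a top gate, let $\nu_e$ be minus the sum of the other $\nu$'s in its tree. Let $m_e=\nu_e+\sum_cm_c$, where $c$ runs over the inputs of $e$. Then $0<m_e<Q$ for $e\le K$.

### B. Windows and waveforms

**Lemma 1.** *There are pairwise disjoint sets $I_e\subset\mathbb T$, each a nonempty finite union of closed arcs invariant under rotation by $2\pi/Q$. There are smooth $2\pi/Q$-periodic functions $\eta_e\ge0$ of mean one, positive exactly on the interior of $I_e$. For $e\le K$, there are smooth functions $w_e:\mathbb T^2\to\mathbb C$ with the following properties.*

*(a) On $I_{e^+}$, $w_e(z,x)=P_e(z)$, where $P_e=\exp(\mathrm i m_ez_0)$ on the arc with center $z_0$. On every other $I_{e'}$ with $e'>e$, $w_e(z,x)=0$.*

*(b) $\partial_zw_e(z,x)$ is $\eta_e(z+x)$ times a smooth function.*

*(c) $w_e(z+2\pi/Q,x)=\exp(2\pi\mathrm i m_e/Q)\,w_e(z,x)$.*

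*Proof.* Choose disjoint finite sets $R_e$, invariant under rotation by $2\pi/Q$, in decreasing order of $e$. For $e\le K$, make the spacing of $R_e$ less than half the smallest gap of $\bigcup_{e'>e}R_{e'}$. Then thicken all points to disjoint arcs of one sufficiently small length, and choose the $\eta_e$. Every translate of a gap of $\bigcup_{e'>e}I_{e'}$ still contains a point of $R_e$.

Define $w_e$ on $\bigcup_{e'>e}I_{e'}$ by (a). On a gap $(z_-,z_+)$ with boundary values $w_\pm$, set

$$
w_e=w_-+(w_+-w_-)\frac{M(z,x)}{M(z_+,x)},\qquad
M(z,x)=\int_{z_-}^z\exp\!\Big(\frac{-1}{(u-z_-)(z_+-u)}\Big)\eta_e(u+x)\,du .
$$

The denominator is positive for every $x$, and the pieces join smoothly. Properties (b) and (c) follow from the formula. ∎

Let $\Lambda$ be a large integer. On $I_e$, put $\Pi_e=(p_e!\prod_cP_c)^{-1}$, with the product over the inputs of $e$. Define

$$
g_e(\vartheta,\vartheta')=\Pi_e(\Lambda\vartheta')\times
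\begin{cases}
\Lambda\,(\partial_zw_e)(\Lambda\vartheta,\Lambda(\vartheta'-\vartheta)),&e\le K,\\
\tfrac12\eta_e(\Lambda\vartheta'),&e>K,
\end{cases} \tag{4}
$$

with $g_e=0$ when $\Lambda\vartheta'\notin I_e$. These functions are smooth.

The *spectrum* of a function is the set of its Fourier frequencies under a common shift of all phases. By (c) and the definition of $P_c$, the spectrum of $g_e$ lies in $\Lambda(\nu_e+Q\mathbb Z)$.

Choose a smooth real function $E$ on $\mathbb T$ that vanishes near $0$ and satisfies $E(\vartheta)+E(\vartheta+\pi)=2$. The envelope $E_e(\vartheta)=E(2^e\vartheta)$ has mean one, and its nonzero frequencies are odd multiples of $2^e$. All envelopes vanish on a closed arc $Z$ centered at $0$, the *quiet arc*. Set

$$
G_e(\vartheta,\vartheta')=E_e(\vartheta)\,\Gamma_e(\vartheta'-\vartheta)\,(g_e+\bar g_e)(\vartheta,\vartheta'). \tag{5}
$$

### C. Functional forms of the coupling functions

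Let $\lambda$ be a nontrivial Floquet multiplier of $\chi$ of largest modulus, so that $0<|\lambda|<1$. Let $\mathbb K=\mathbb R$ if $\lambda$ is real, and $\mathbb K=\mathbb C$ otherwise. Appendix A proves the following standard fact.

**Lemma 2.** *Near $\chi$ there is a smooth submersion $(\theta,\xi)$ into $\mathbb R\times\mathbb K$ modulo $(\theta+2\pi,\xi)\sim(\theta,\lambda\xi)$. It satisfies $\theta=\Theta$, $\xi=0$ on $\chi$, and $\dot\xi=0$ along the uncoupled flow.*

The gates will be timed by a modified phase. Choose a smooth $h:\mathbb R\to\mathbb K$ with $h(\vartheta+2\pi)=\lambda h(\vartheta)$ and $h=1$ on the part of $[0,2\pi]$ outside the quiet arc. Near $\chi$, define the *clock* $\vartheta$ by

$$
\theta=\vartheta+\operatorname{Re}(h(\vartheta)\xi). \tag{6}
$$

This change of variables respects the identification in Lemma 2. Along the uncoupled flow,

$$
\dot\vartheta=1+v,\qquad v=\big(1+\operatorname{Re}(h'(\vartheta)\xi)\big)^{-1}-1. \tag{7}
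$$

The amplitude therefore affects the clock only in the quiet arc.

The local gates are also produced by a change of variables, so they cost no power of $\varepsilon$. For $0\le\vartheta\le2\pi$, let $S_\vartheta$ be the solution map, from $0$ to $\vartheta$, of

$$
\frac{dy}{d\vartheta}=\sum_{e\text{ local}}G_e(\vartheta,\vartheta)\,y^{p_e}.
$$

These coefficients are bounded uniformly in $\Lambda$. Hence $S_\vartheta(\xi)=\xi+O(\xi^2)$ is analytic and invertible on a fixed neighborhood of zero. Put

$$
y=S_\vartheta(\xi),\qquad Y=\tilde E(\vartheta)\,y,
$$

where $\tilde E$ is smooth on $\mathbb T$, vanishes near $0$, and equals one outside $Z$. Then $Y$ is a smooth single-valued function near $\chi$.

For $0<\vartheta<2\pi$, choose real-linear maps $V(X):\mathbb K\to\mathbb R^d$, smooth in $X$, with $d\vartheta(Vu)=0$ and $d\xi(Vu)=u$. Let $\zeta$ be a fixed cutoff, equal to one near $\chi$ and supported where the coordinates above are defined. The coupling is

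$$
H_\tau(X,X')=\zeta(X)\zeta(X')\,V(X)\Bigg[\frac1{\partial_\xi S_\vartheta(\xi)}\sum_{e\text{ edge of type }\tau}\varepsilon^{n_e}G_e(\vartheta,\vartheta')\,(Y')^{p_e}\Bigg], \tag{8}
$$

where primes refer to $X'$. It extends smoothly by zero across $\vartheta=0$. It does not involve the network weights.

Near $\chi^N$, the network obeys Eq. (7) and, exactly,

$$
\dot y_i=f_i:=\sum_e\varepsilon^{n_e}\sum_ja^e_{ij}G_e(\vartheta_i,\vartheta_j)\,Y_j^{p_e},\qquad0<\vartheta_i<2\pi. \tag{9}
$$

The sum in Eq. (9) includes the local gates.

### D. Resonance analysis

Call a $\Lambda$-dependent function *moderate* if each of its $C^r$ norms grows at most polynomially in $\Lambda$. Call it *negligible* if each decays faster than every power of $\Lambda$. We write $\simeq$ for equality up to a negligible function. The $G_e$ are moderate, and a moderate function times a negligible one is negligible.

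We first solve an auxiliary recursion on $\mathbb T^N$. For $1\le l\le k$, let $\hat f^{(l)}$ be the coefficient of $\varepsilon^l$ in Eq. (9) when $Y$ is replaced by $\sum_{1\le l'<l}\varepsilon^{l'}\hat y^{(l')}$. Put $\hat y^{(l)}=\mathcal D^{-1}\hat f^{(l)}$. All these functions are moderate.

**Lemma 3.** *For $l<k$, we have $\langle\hat f^{(l)}\rangle\simeq0$, and $\hat y_i^{(l)}\simeq0$ on $\{\vartheta_i\in Z\}$. Moreover, $\langle\hat f^{(k)}\rangle\simeq W$.*

*Proof.* Expanding the recursion writes $\hat f^{(l)}$ as a sum over *assemblies* of total order $l$. An assembly is an ordered rooted tree whose vertices are labeled by gates, each with a choice of $g_e$ or $\bar g_e$. A vertex labeled $e$ has $p_e$ children. The term of an assembly is obtained by applying its root gate to the product of the primitives $\mathcal D^{-1}$ of its children's terms.

Every assembly satisfies

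$$
\sum_{\text{vertices}}(p_e-1)=-1. \tag{10}
$$

If its order is at most $k$, it contains at most $k$ edge gates. By Eq. (10), it then contains fewer than $k$ local gates.

*Step 1: the resonant assemblies.* Let $d_e$ be the number of occurrences of $g_e$ minus that of $\bar g_e$. Call the assembly resonant if

$$
\sum_ed_e\nu_e=\sum_{e\le K}(d_e-d_{\operatorname{top}(e)})L^e\equiv0\pmod Q,
$$

where $\operatorname{top}(e)$ is the top gate of the tree containing $e$. Each bracket has absolute value less than $L$. Resonance therefore means that $d_e$ is constant on each tree of $W$.

These constants cannot all vanish. Otherwise every gate would occur an even number of times, contradicting Eq. (10). Thus all gates of some tree occur. Its edges already have total order $k$, so each occurs once and no other edge occurs. The gates of that tree also account for the whole sum in Eq. (10), which excludes further local gates.

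A resonant assembly therefore has order exactly $k$. It uses each gate of one tree once, either always with $g_e$ or always with $\bar g_e$.

*Step 2: the nonresonant assemblies.* Truncating each envelope to frequencies of size at most $\sqrt\Lambda$ makes a negligible error. After truncation, the term $f$ of a nonresonant assembly has no spectrum in $[-\Lambda/2,\Lambda/2]$ for large $\Lambda$. Since $f$ is moderate,

$$
\int_0^{2\pi}\sigma(t)f(\vartheta+t\mathbf 1)\,dt\simeq0
$$

for every fixed smooth periodic function $\sigma$. In particular, $\langle f\rangle\simeq0$.

The untruncated $f_i$ vanishes when $\vartheta_i\in Z$. At $\vartheta_i=0$, we may therefore replace $t-\pi$ in Eq. (2) by a smooth periodic function. This gives $\mathcal D^{-1}f_i\simeq0$ there. On the rest of the quiet arc, the derivative of $\mathcal D^{-1}f_i$ along $\mathbf 1$ is $-\langle f_i\rangle\simeq0$. The assertions for $l<k$ follow.

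*Step 3: removal of the envelopes.* Expand the truncated envelopes of a resonant assembly in Fourier series. A choice of frequencies $(j_e)$ gives a term with spectrum in $\sum_ej_e+\Lambda\mathbb Z$. For large $\Lambda$, its mean vanishes unless $\sum_ej_e=0$.

Each gate occurs once, so the nonzero $j_e$ have distinct $2$-adic valuations. The sum can therefore vanish only if every $j_e$ is zero. Up to a negligible error in the mean, we may replace all envelopes by one.

*Step 4: the connections.* Consider an assembly with all envelopes equal to one that uses each $g_e$ of one tree once. Suppose that its term is not identically zero. We show by induction on $e$ that the children of $e$ are its designed inputs. We also show that, for $e\le K$, the primitive of the term at $e$ is

$$
\sum_ja^e_{ij}\Gamma_e(\vartheta_j-\vartheta_i)\,w_e\big(\Lambda\vartheta_i,\Lambda(\vartheta_j-\vartheta_i)\big)\prod_cb^c_j(\vartheta), \tag{11}
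$$

apart from the factorials in Eq. (4).

Let $c$ be a designed input of $e$. By induction, the assembly below $c$ is the designed one. It omits the top gate, so $c$ has a parent $e'$. We cannot have $e'<e$, since those gates have their designed children.

Nor can we have $e'>e$. The gate $e'$ reads its sender $j$ only when $\Lambda\vartheta_j\in I_{e'}$, and there the signal (11) of $c$ vanishes by Lemma 1(a). Hence $e'=e$, and the designed inputs fill all $p_e$ places.

When $\Lambda\vartheta_j\in I_e$, the signal of each input is $P_c(\Lambda\vartheta_j)b_j^c$. The factors $P_c$ cancel against $\Pi_e$. For $e\le K$, the resulting term is $\mathcal D$ applied to (11). Expression (11) has zero mean because $m_e\not\equiv0\pmod Q$. This completes the induction.

The possible orderings of the children cancel the factorials. At the top gate, the resulting term is

$$
\tfrac12\sum_ja^e_{ij}\Gamma_e(\vartheta_j-\vartheta_i)\,\eta_e(\Lambda\vartheta_j)\prod_cb_j^c ,
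$$

whose mean is $b_i^e/2$. The conjugate assemblies supply the other half. Summing over the trees gives $W$. ∎

### E. Phase drift

*Proof of Theorem 2.* Parametrize the invariant torus by the clocks $\vartheta$. For fixed $\Lambda$, a superscript $(l)$ denotes the coefficient of $\varepsilon^l$ at $\varepsilon=0$. On the torus, Eq. (9) becomes

$$
(\mathcal D+v\cdot\nabla)y_i=f_i. \tag{12}
$$

We show by induction that $y^{(l)}\simeq\hat y^{(l)}$ for $l<k$. Suppose that this holds for all $l'<l$, where $l\le k$. Lemma 3 shows that $y_i^{(l')}$ is negligible on the quiet arc, and so is $\xi_i^{(l')}$. Consequently $v^{(l')}\simeq0$ and $Y^{(l')}\simeq\hat y^{(l')}$.

Every gate has $n_e\ge1$ or $p_e\ge2$, so $f^{(l)}$ involves only lower coefficients of $Y$. Equation (12) therefore gives

$$
\mathcal Dy_i^{(l)}\simeq\hat f_i^{(l)} .
$$

Since $S_\vartheta(\xi)=\xi+O(\xi^2)$, we also have $\xi_i^{(l)}\simeq y_i^{(l)}$ on the quiet arc.

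Follow a line in the direction $\mathbf 1$ from $\vartheta_i=0$ to $\vartheta_i=2\pi$. Along it, $y_i^{(l)}$ increases by $2\pi\langle\hat f_i^{(l)}\rangle$, up to a negligible error. By the identification in Lemma 2, the initial value of $\xi_i$ is $\lambda$ times its final value. Hence

$$
\xi_i^{(l)}\Big|_{\vartheta_i=2\pi}\simeq\frac{2\pi\langle\hat f_i^{(l)}\rangle}{1-\lambda}. \tag{13}
$$

For $l<k$, this is negligible. Then $y_i^{(l)}$ and $\hat y_i^{(l)}$ have the same initial value and the same derivative up to negligible errors, which completes the induction.

For $l=k$, continue the coordinate $\xi_i$ through the quiet arc around $2\pi$. There $\mathcal D\xi_i^{(k)}\simeq0$, so Eq. (13) gives $\xi_i^{(k)}\simeq2\pi W_i/(1-\lambda)$. The integral of $h'$ over this arc is $\lambda-1$. By Eq. (7),

$$
v_i^{(k)}\simeq-\operatorname{Re}\big(h'(\vartheta_i)\xi_i^{(k)}\big),\qquad\langle v^{(k)}\rangle\simeq W. \tag{14}
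$$

It remains to bound the remainder. The coupling (8) is a polynomial in $\varepsilon$ with moderate coefficients. For any prescribed number of derivatives, (P) applies uniformly with $\epsilon=\varepsilon\Lambda^{C_0}$ and a suitable $C_0$. Thus, for some $C$ independent of the network,

$$
\|H\|_r=O(\varepsilon\Lambda^C),\qquad v=\sum_{l=1}^k\varepsilon^lv^{(l)}+O_{C^{q+1}}(\varepsilon^{k+1}\Lambda^C).
$$

The drift of the clocks is $\langle v\rangle+O_{C^q}(\|v\|_{C^{q+1}}^2)$. By Eq. (6), the map from clocks to phases on the torus is $O(\varepsilon\Lambda^C)$-close to the identity in $C^{q+1}$. After enlarging $C$, we obtain, for every $M$,

$$
\Delta=\varepsilon^kW+O_{C^q}(\varepsilon^{k+1}\Lambda^C)+O_{C^q}(\Lambda^{-M}).
$$

Take $\Lambda=\lceil\varepsilon^{-\gamma/C}\rceil$ and then $M$ large. All estimates are uniform over bounded weights. ∎

## IV. Results on Gait Transitions

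### A. Ladder-type CPG

Consider $2n$ legs, $n\ge2$, with units $(\mathrm L,m)$ and $(\mathrm R,m)$ for $1\le m\le n$. Each unit receives input from the opposite unit and from its neighbors on the same side. The *four-type ladder* has unit weights and one coupling function for each of the four directions. The wiring of [5] is the special case in which opposite directions use the same function up to a sign.

The symmetric gaits form the torus $\Sigma$ given by

$$
\theta_{\mathrm L,m}=\theta_0+m\beta,\qquad\theta_{\mathrm R,m}=\theta_0+m\beta+\alpha .
$$

The hexapod design of [5] keeps $\Sigma$ invariant and induces two independent equations on it,

$$
\dot\alpha=A(\alpha),\qquad\dot\beta=B(\beta). \tag{15}
$$

### B. Transitions through symmetric gaits

**Theorem 3.** *Let $A,B$ be smooth functions on $\mathbb T$ with $B\not\equiv0$. On the four-type ladder, the least speed exponent of a vector field that is tangent to $\Sigma$ and induces Eq. (15) is $\lfloor n/2\rfloor$.*

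*If $A$ and $B$ have zeros $\alpha^*$ and $\beta^*$ with negative slopes, the minimum is attained by a field for which this gait is linearly stable, apart from the common phase shift.*

*Proof.* Put $k=\lfloor n/2\rfloor$. A tree with fewer than $k$ edges, rooted at $(\mathrm L,k)$ or $(\mathrm L,k+1)$, has the same value as on the infinite ladder. On $\Sigma$, these two values agree by translation invariance. Every field in $\overline{\mathcal T_{k-1}}$ that is tangent to $\Sigma$ therefore has $\dot\beta=0$. Theorem 1 gives the lower bound.

For the upper bound, use on each side the field

$$
U_m=\sum_{l=1}^kc_l\Big[B(\theta_m-\theta_{m-1})\,1_{m>l}-B(\theta_{m+1}-\theta_m)\,1_{m\le n-l}\Big],
$$

where $c_l=1$, except that $c_k=1/2$ when $n$ is even. Each term is a path with $l$ edges in one direction, with $\Gamma\equiv1$ on all but its first edge. On $\Sigma$,

$$
U_{m+1}-U_m=B(\beta)\sum_lc_l(1_{m=l}+1_{m=n-l})=B(\beta).
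$$

Adding $A(\theta_{\mathrm R,m}-\theta_{\mathrm L,m})$ to the right units gives a field in $\mathcal T_k$ with the required restriction.

Its linearization at the gait is block triangular, with diagonal blocks $DU$ and $DU+A'(\alpha^*)I$. The affine sequences form an invariant subspace of $DU$, with eigenvalues $0$ and $B'(\beta^*)$. For $n=3$, the remaining eigenvalue is $3B'(\beta^*)$.

For $n\ge4$, add to $U$ the field

$$
-\mu\nabla\sum_{m=2}^{n-1}\big[1-\cos(\theta_{m+1}-2\theta_m+\theta_{m-1})\big].
$$

It belongs to $\mathcal T_2$ and vanishes on $\Sigma$. Its linearization is negative definite modulo affine sequences. For large $\mu$, all remaining eigenvalues therefore have negative real parts. ∎

Thus six legs is the largest number for which the two-variable control of [5] is possible at first order on this ladder. Every four additional legs cost one more power of the coupling strength. This bound concerns transitions that stay on the symmetric gaits.

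### C. Transitions driven by the speed alone

We now use the two-function wiring of [5], with both sign parameters fixed at $-1$. For type 1, a right unit receives from the left with weight $1$, and a left unit receives from the right with weight $-1$. For type 2, unit $m$ receives from $m-1$ with weight $1$ and from $m+1$ with weight $-1$.

The speed $s$ drops out of the first-order averaged equations for the phase differences. In the model of [21], gait transitions arise from a parameter that deforms the oscillator itself. Here a pure change of timescale is enough.

**Theorem 4.** *Let $s\mapsto(\alpha^*(s),\beta^*(s))\in\mathbb T^2$ be continuous on a compact interval in $(0,\infty)$. For every $r$ and $\eta>0$, there is one pair $(H_1,H_2)$ with $\|H\|_r<\eta$ such that the following hold for every $s$ in the interval.*

1. *Equation (1) has an exponentially stable periodic orbit, along which all phase differences are within $\eta$ of those of the gait $(\alpha^*(s),\beta^*(s))$.*
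2. *This orbit attracts Lebesgue-almost every initial state in $\mathcal B^{2n}$.*
3. *It attracts every point of the corresponding orbit for a speed $s'$, provided that $\alpha^*$ and $\beta^*$ each differ by at most $3$ radians between $s$ and $s'$.*

*Proof.* The space $\mathcal T=\bigcup_k\mathcal T_k$ is closed under componentwise products and under

$$
(T_{\tau,\Gamma}f)_i=\sum_ja^\tau_{ij}\Gamma(\theta_j-\theta_i)f_j .
$$

The one-edge tree $\sigma=T_{1,1}\mathbf 1$ equals $-1$ on the left and $1$ on the right. Hence $\sigma^2=\mathbf 1$, and $\mathcal T$ contains the indicators of the two sides. With $\rho=T_{2,1}\mathbf 1$, the indicators $J_m$ of the segments satisfy

$$
J_1=(\rho^2-\rho)/2,\qquad J_{m+1}=T_{2,1}J_m+J_{m-1},\qquad J_0=0.
$$

So $\mathcal T$ contains the indicator of each unit. Multiplying by these indicators before and after $T_{\tau,\Gamma}$ isolates any one link. By following paths and taking products, we find that $\mathcal T$ contains every trigonometric polynomial field invariant under common phase shifts.

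Use as coordinates $\theta_{\mathrm L,1}$ and the $2n-1$ errors

$$
\theta_{\mathrm R,m}-\theta_{\mathrm L,m}-\alpha^*(s),\qquad
\theta_{\mathrm L,m+1}-\theta_{\mathrm L,m}-\beta^*(s).
$$

Let $W_s$ fix $\theta_{\mathrm L,1}$ and make each error obey $\dot x=-\sin x$. By the preceding paragraph, $W_s=\sum_tc_t(s)\,t$ for finitely many trees and continuous coefficients.

Rescaling time in Eq. (1) replaces the weights by $a/s$. This multiplies a tree with $|t|$ edges by $s^{-|t|}$. Approximate $s^{|t|}c_t(s)$ uniformly by a polynomial $\sum_lc_{tl}s^{-2l}$ in $s^{-2}$. The single sum of trees

$$
\sum_{t,l}c_{tl}\,\sigma^{2l}t,
$$

evaluated with the weights $a/s$, is then as close to $W_s$ in $C^1$ as desired, uniformly in $s$. Theorem 2 provides one arbitrarily small coupling and one arbitrarily small $\delta>0$ for which $\Delta_s/\delta$ is also this close to $W_s$.

Let $P_s$ be the return map on the invariant torus to $\theta_{\mathrm L,1}=0$. In the error coordinates,

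$$
P_s(x)=x+2\pi\delta\,(-\sin x+o(1))
$$

in $C^1$, uniformly in $s$. Its $\lfloor1/(2\pi\delta)\rfloor$-th iterate is therefore $C^1$-close to the time-one map of $\dot x=-\sin x$ on $\mathbb T^{2n-1}$. That map is Morse–Smale and has exactly one sink.

Morse–Smale diffeomorphisms of a compact manifold form a $C^1$-open set and are structurally stable [22]. Hence every orbit of the iterate converges to one of finitely many hyperbolic fixed points. Exactly one is a sink, and it lies near $x=0$. Since $P_s$ commutes with its iterate, it fixes this sink. This proves assertion 1.

The coupling is uniformly small and has fixed compact support in $\mathcal B\times\mathcal B$. A proper Lyapunov function for $\chi$ shows that every solution in $\mathcal B^{2n}$ enters a small neighborhood of $\chi^{2n}$. By (P), it converges to one of the hyperbolic periodic orbits just found. The stable manifolds of those other than the sink have positive codimension, which proves assertion 2.

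Finally, the box $[-3.1,3.1]^{2n-1}$ remains in the basin of the sink under small perturbations. The orbit for $s'$ is close to $\chi^{2n}$, and its errors are at most $3+o(1)$. By (P), each of its points is asymptotic to a solution on the torus that crosses this box. This proves assertion 3. ∎

For $n=3$, choose a schedule through $(\pi,\pi/3)$, $(2\pi/3,2\pi/3)$, and $(\pi,\pi)$ at $s=1/6$, $1/3$, and $1/2$. These are the wave, tetrapod, and tripod gaits at the speeds used in [5]. All six transitions among them then occur when $s$ alone is changed.

## V. Conclusions

For identical oscillators on a finite network, the rate at which weak pairwise coupling can execute a phase dynamics is governed by one integer: the number of edges needed to approximate it by tree interactions. The oscillator imposes no further restriction. For ladder-type CPGs, this determines the cost of two-variable gait control for any number of legs. It also shows that gait selection requires no switching of the couplings.

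These are existence and impossibility results. The couplings are engineered, contain high harmonics, and involve constants that grow quickly with the trees. We have not determined whether the infimum $\kappa(W)$ is always attained. It also remains open which trees can be produced when the coupling is restricted to one scalar input and one scalar output per oscillator.

## Appendix A: The amplitude coordinate

We prove Lemma 2; see [17] for more general results. Let $P$ be the time-$2\pi$ map on the isochron $\Theta=0$, in local coordinates centered on $\chi$. Let $\ell$ be a $\mathbb K$-valued left eigenvector of $DP(0)$ for $\lambda$. As a real-linear map, $\ell$ is onto $\mathbb K$.

Choose $\varrho>|\lambda|$ with $\varrho^2<|\lambda|$. In an adapted norm, $\|DP\|\le\varrho$ on a small ball. The chain rule and induction on $r$ give $\|P^n\|_{C^r}=O(\varrho^n)$ there. The function $R=\ell\circ P-\lambda\ell$ vanishes to second order at zero, so $\|R\circ P^n\|_{C^r}=O(\varrho^{2n})$. Hence

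$$
\Psi=\ell+\sum_{n\ge0}\lambda^{-n-1}R\circ P^n
$$

is smooth, with $D\Psi(0)=\ell$ and $\Psi\circ P=\lambda\Psi$. Assign the coordinates $(t,\Psi(p))$ to the point reached from $p$ after time $t$. These have all the stated properties. ∎

## Appendix B: Globally coupled oscillators

Take one link type with $a_{ij}=1/N$ for all $i,j$. For $k\ge1$, every tree with at most $k$ edges has the form

$$
W_i=N^{-k}\sum_{j_1,\dots,j_k}\Xi(\theta_{j_1}-\theta_i,\dots,\theta_{j_k}-\theta_i) \tag{16}
$$

with $\Xi$ smooth. Conversely, trees with all edges at the root give all product kernels, whose span is dense. By Theorem 1, the fields with speed exponent at most $k$ are exactly the limits of the $(k+1)$-body models (16).

For example, consider the higher-order Kuramoto field

$$
\begin{aligned}
W_i={}&\frac{K_1}N\sum_j\sin(\theta_j-\theta_i+\varphi_1)+\frac{K_2}{N^2}\sum_{j,l}\sin(2\theta_j-\theta_l-\theta_i+\varphi_2)\\
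&+\frac{K_3}{N^2}\sum_{j,l}\sin(\theta_j+\theta_l-2\theta_i+\varphi_3).
\end{aligned}
$$

It belongs to $\mathcal T_2$ for all six parameters. If $N\ge3$ and $(K_2,K_3)\ne(0,0)$, its exponent is exactly two, because no field in $\overline{\mathcal T_1}$ has a Fourier mode involving three phases. Pairwise coupling can therefore produce either triplet harmonic alone, although the two appear together for the linear coupling studied in [12].
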